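\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{Reconstructing Microbial Strains without a Database:
the Coverage Threshold for Unlinked Reads under a Perfect Phylogeny}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconstructing Microbial Strains without a Database}
\institute{}
\maketitle

\begin{abstract}
We study microbial community reconstruction when none of the $k$ strains present is known,
and reads may be too short to link any two variants.
We assume that reads are aligned to one related sequence of length $n$, and that the strains are
the leaves of a binary perfect phylogeny with a mutation on every edge. Their abundances in a fixed
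number $T\ge1$ of samples are i.i.d., with bounded density and finite variance.
We give a polynomial-time algorithm which, for every such tree, recovers all $k$ sequences with
high probability at coverage $\omega(k^{2+4/T}\log n)$ per sample.
For unlinked variants, $m$ mutations per edge and a fixed positive read error rate, we show that
on every tree all methods fail at coverage $o(k^{2+4/T}\log(1+m))$. The two bounds have the same
order when $m$ is at least a fixed power of $n$.
In the same setting, for Yule trees and fixed $m$, the transition is all-or-nothing: at coverage
$o(k^{2+4/T})$ only $o(k)$ of the sequences can be recovered.
With larger exponents, the upper bound extends to trees of bounded degree and to sites that mutate
a bounded number of times.
\end{abstract}

\section{Introduction}

Strains of one microbial species can differ in virulence, drug resistance and metabolism, and most
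strains met in a sample have never been sequenced. Short reads reveal which variants occur in the
sample, and how often. When variants are further apart than the read length, no read shows which of
them belong to the same genome.

Zuk et al.\ \cite{zuk} formulated the Microbial Community Reconstruction (MCR) problem, in which a
database containing every sequence in the mixture supplies this missing information. They gave
conditions for identifiability, error bounds and a scalable algorithm. They also pointed out that
their approach cannot discover new species, and named the separation of very close strains as a
goal for whole-genome sequencing. It is natural to ask whether deeper sequencing can replace the
database, and at what cost.

Existing limits for reconstruction without a database concern overlaps between reads
\cite{herring,levick,najafi}. For equally abundant genomes, Najafi et al.\ \cite{najafi} showed
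that every stretch on which two genomes agree must be bridged by a read, so depth cannot compensate
for short reads. Practical methods use a second signal: variants carried by the same strains have
the same frequency in every sample \cite{obrien,desman}. On a phylogeny, moreover, the frequency of
a clade is the sum of the frequencies of its child clades. Strino et al.\ \cite{trap} proposed to
list such sums and search over their combinations. Hajirasouliha et al.\ \cite{btp} showed that
arranging given frequencies into a binary tree of sums is NP-complete. These two works are the
closest to ours. Related work counts the trees consistent with noiseless frequencies when ancestral
strains may be present \cite{qi,marangola}, and gives identifiability conditions for general
finite-alphabet mixtures \cite{behr}. We know of no earlier coverage threshold for the sum
problem, and of no polynomial-time guarantee near such a threshold.

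In this paper we find the threshold and attain it efficiently. We consider $k$ strains at the
leaves of a binary perfect phylogeny with a mutation on every edge, mixed with random abundances in
a fixed number $T$ of samples. Reads are aligned to a single reference, and have a fixed positive
error rate. When no read links two variants, the coverage needed to recover all strains is
\[
k^{2+4/T},
\]
up to a factor logarithmic in the sequence length, \emph{whatever the shape of the tree}
(Theorems \ref{thm:upper} and \ref{thm:lower}). We also determine the logarithmic factor when edges
carry polynomially many mutations. In particular, one sample at polynomial depth is enough, and the
worst-case hardness of the problem does not raise the exponent. For Yule trees with a fixed number
of mutations per edge, we prove that below the threshold almost no strain can be recovered
(Theorem \ref{thm:nothing} and Corollary \ref{cor}).

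Our treatment is mathematical, and we report no experiments. All proofs are in the Appendix.

\section{The De Novo MCR Problem Formulation}

We are given a reference sequence $S_0$ of length $n$ over
$\Upsilon=\{\mathtt{A},\mathtt{C},\mathtt{G},\mathtt{T}\}$, taken to be circular to avoid end
effects. The community consists of unknown sequences $S_1,\dots,S_k$ of the same length.

The strains are the leaves of a rooted tree with vertex set $V$, in which every internal vertex has
between $2$ and $\Delta$ children. The main case is $\Delta=2$. Each vertex $v$ has a set $P_v$ of
sites that mutate on the edge above it. These sets are disjoint, and are non-empty except possibly
at the root. A site $p\in P_v$ has a variant letter $a_p\ne S_0(p)$, carried by exactly the leaves
below $v$. All other letters agree with $S_0$. The leaves below $v$ form its \emph{clade}, whose
indicator vector is $\one_v\in\{0,1\}^k$. Distances between vertices count edges of the tree.

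\subsection{Probabilistic Model}

Strain $i$ has weight $W_{it}\ge0$ in sample $t=1,\dots,T$, and frequency
\[
x_{it}=W_{it}/\Sigma_t,\qquad \Sigma_t=\textstyle\sum_{j=1}^k W_{jt}.
\]
The weights are i.i.d., with mean and variance at most $1$ and a density bounded by $\beta\ge1$.
Any law with bounded density and finite variance can be rescaled to this form. Examples are
log-normal weights, and exponential weights, for which $\vx_t=(x_{1t},\dots,x_{kt})$ is uniform on
the simplex.

Each sample yields $R$ independent reads of length $L\le n$. A read is generated in two steps:
\begin{enumerate}
\item Choose strain $i$ with probability $x_{it}$, and a uniformly random window of length $L$.
\item Copy the window, replacing each letter independently, with known probability $\eps\le1/2$,
by a uniformly random different letter.
\end{enumerate}
The position of each read is observed, and its strain is not. The \emph{coverage} is $C=RL/n$.

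Our algorithm works for any placement of the variants. The lower bounds concern the case in which
reads give no linkage.

\begin{definition}
In the \emph{unlinked model} with parameter $m\ge1$, the root has no sites and every other vertex
has $m$. The set $P$ of all variant sites is fixed, and no window of length $L$ contains two of
them. The partition of $P$ into the sets $P_v$ is uniformly random and independent of the weights.
An estimator may know the tree, the set $P$, the variant letters and the law of the weights.
\end{definition}

\begin{remark}
Some assumption on the abundances is needed. Suppose that two leaves with different parents have
equal frequencies in all samples. In the unlinked model, exchanging their private mutations changes
the sequences but not the distribution of the reads.
\end{remark}

\subsection{Evaluating the Solution: Metrics}

We use two criteria:
\begin{enumerate}
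\item \emph{Exact reconstruction}: the output is the set $\{S_1,\dots,S_k\}$.
\item \emph{Partial reconstruction}: the output is a list of at most $k$ sequences, and we count
how many of $S_1,\dots,S_k$ appear on it without error.
\end{enumerate}
Logarithms are natural. Throughout, we set
\begin{equation}\label{eq:tau}
\tau=\sqrt{54\log(8nT)/C},
\end{equation}
which is the accuracy to which the reads determine all letter frequencies.

\section{Exact Reconstruction}

Our main result holds for every tree, every placement of the mutations and every read length.

\begin{theorem}\label{thm:upper}
For each $\Delta\ge2$ there are a constant $c=c(\Delta)$ and a polynomial-time algorithm with the
following property. Given only the reads, $S_0$ and $\eps\in[0,1/2]$, it returns the sequences
$S_1,\dots,S_k$, their tree, and every $x_{it}$ to within $\tau$, except with probability at most
\begin{equation}\label{eq:upper}
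c\,k^{\Delta}\left(\frac{c\,\beta^2k^2\log(8nT)}{C}\right)^{T/2}+\frac{T+1}{k}.
\end{equation}
In particular, for fixed $\Delta,T,\beta$ and $k\to\infty$, exact reconstruction succeeds with
probability tending to $1$ if $C=\omega(k^{2+2\Delta/T}\log n)$.
\end{theorem}

For binary trees the exponent cannot be improved, by any method and on any tree.

\begin{theorem}\label{thm:lower}
Fix $\Delta$, $T$, $\eps\in(0,1/2]$ and the law of the weights. Consider the unlinked model on any
sequence of trees with $k\to\infty$, and any $m=m(k)$. If
\[
C=o\big(k^{2+4/T}\log(1+m)\big),
\]
then for every estimator the probability of exact reconstruction tends to $0$.
\end{theorem}

Thus for $\Delta=2$ and $m\ge n^{\gamma}$, with $\gamma>0$ fixed, the critical coverage in the
unlinked model has order exactly $k^{2+4/T}\log n$. For smaller $m$ the two bounds differ by at
most a factor of order $\log n$.

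\section{Partial Reconstruction}

Theorem \ref{thm:lower} rests on a few pairs of strains with nearly equal frequencies. One might
hope to recover most of the other strains at much lower coverage. When edges carry few mutations,
this is impossible for common tree shapes. Let $k_s$ be the number of leaves whose parent has a
clade of more than $s$ leaves.

\begin{theorem}\label{thm:nothing}
Fix $\Delta$, $T$, $\eps\in(0,1/2]$, the law of the weights and an integer $s\ge2$. Consider the
unlinked model on a tree whose internal vertices all have exactly $\Delta$ children. Put
\[
D=\min\Big\{k,\ \Big(\frac{k^{2+2\Delta/T}}{mC}\Big)^{T/2}\Big\},
\]
and assume $D\ge2$. For any estimator that lists at most $k$ sequences, the expected number of true
sequences on the list is at most
\[
k_s+\frac{c\,k}{\log D},
\]
where $c$ depends only on the fixed quantities.
\end{theorem}

\begin{corollary}\label{cor}
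Fix $T$, $m$, $\eps\in(0,1/2]$ and the law of the weights. Consider the unlinked model on a random
Yule tree (with $\Delta=2$), or on the complete $\Delta$-ary tree for a fixed $\Delta$, and let
$k\to\infty$. If $C=o(k^{2+2\Delta/T})$, every estimator recovers an expected fraction $o(1)$ of
the strains. If $C=\omega(k^{2+2\Delta/T}\log n)$, all strains are recovered in polynomial time
with probability tending to $1$.
\end{corollary}

The corollary also shows that the dependence of the exponent on $\Delta$ in
Theorem \ref{thm:upper} is optimal. Yule trees have the same distribution of shapes as Kingman's
coalescent.

\section{Peeling Algorithm}\label{sec:alg}

The algorithm first clusters the variants by frequency, obtaining one cluster per vertex. As in
\cite{trap}, it then lists the relations in which one frequency is approximately a sum of others.
Near the threshold the list can contain many coincidences. For binary trees, a union bound
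excluding all of them would require coverage $k^{2+6/T}\log n$.

We remove the coincidences by peeling, an idea familiar from erasure decoding \cite{luby}. Every
non-root vertex is a summand in exactly one parent--children relation. If it is a summand in only
one listed relation, we accept that relation and delete the relations that compete with it. The
details are in Appendix \ref{app:box}.

The difficulty in the analysis is that the coincidences are strongly dependent. There are
$\Theta(k^{\Delta+1})$ possible relations but only $k$ weights per sample, and in a deep tree most
pairs of clades can be nested. We show that linear dependence between clades always leaves a local
trace in the tree. If peeling gets stuck, this lets us extract a cycle of \emph{linearly
independent} coincidences, and such cycles are unlikely.

Polynomial coverage suffices beyond perfect phylogenies as well. For arbitrary sequences
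$S_1,\dots,S_k$ of length $n$, let $\mathcal{A}$ consist of $\{1,\dots,k\}$ and the distinct
non-empty \emph{carrier sets} $\{i:S_i(p)=a\}$. Put $K=|\mathcal{A}|$.

\begin{proposition}\label{prop}
Fix $\Delta\ge2$. Suppose that $\mathcal{A}$ contains all singletons. Suppose also that the linear
dependencies among the indicators of its members are spanned by those with at most $\Delta+1$
non-zero coefficients, each equal to $\pm1$. Then a polynomial-time algorithm achieves exact
reconstruction, with failure probability bounded by \eqref{eq:upper} with $k^\Delta$ replaced by
$K^{\Delta+1}$.

The hypotheses hold on a binary tree if every edge has a site that mutates on that edge only, and
no site mutates on more than $\Delta-1$ edges.
\end{proposition}

\begin{remark}
Without any structure, the coverage must be exponential. Take otherwise known, distinct strains and
one unlinked site whose variant has a uniformly random carrier set. This set has entropy $k\log2$.
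The reads depend on it only through $4T$ letter counts, each of entropy at most $1+\log(1+C)$. For
fixed $T$, Fano's inequality therefore forces $C\ge2^{\Omega(k)}$.
\end{remark}

\section{Discussion}

Our results put a price on the missing database. If the sequences are known, coverage
$\omega(k^2\log n)$ measures every frequency to accuracy $o(1/k)$, using private variants alone.
If they are unknown, and form a binary perfect phylogeny with unlinked variants, the coverage must
grow by a further factor $k^{4/T}$, up to logarithms.

Additional samples are therefore far more valuable than additional depth. The exponent is $6$ for
one sample, $4$ for two and $3$ for four. By \eqref{eq:upper}, with $T=\lceil\log k\rceil$
independent samples, a large constant times $k^2\log n$ is enough.

Several questions remain open. Our lower bounds use $\eps>0$, and error-free reads may allow a
smaller exponent. When $m$ is large, Theorem \ref{thm:nothing} leaves room for recovering most
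strains well below the threshold for recovering all of them. We have no matching lower bound for
Proposition \ref{prop}. Finally, we do not treat misaligned reads, reads that link some variants in
the lower bounds, or strains that are ancestors of other strains.

\newpage
\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}

The letter $c$ denotes constants that may change from line to line. In the upper bounds they depend
only on $\Delta$. In the lower bounds they depend only on the quantities fixed in the statement.

\subsection{Details of the Peeling Algorithm}\label{app:box}

\begin{framed}
\noindent{\bf Box 1: Peeling Reconstruction Algorithm}\\
{\bf Input:} aligned reads from $T$ samples, the reference $S_0$.\\
{\bf Output:} sequences, tree and frequencies.\\
{\bf Parameters:} $\eps$, $\Delta$, and $\tau$ from \eqref{eq:tau}.
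\begin{enumerate}
\item Estimate. Let $N_t(p,a)$ count the reads of sample $t$ that show letter $a$ at site $p$.
Define $\hat\vf(p,a)\in\mathbb{R}^T$ by
\[
\hat f_t(p,a)=\frac{N_t(p,a)/C-\eps/3}{1-4\eps/3}.
\]
\item Cluster. Take the vectors $\hat\vf(p,a)$ with $a\ne S_0(p)$, together with the all-zeros and
all-ones vectors. Join two of them if their $l_\infty$ distance is at most $2\tau$. Discard the
connected component of the all-zeros vector. Call the other components vertices, and call the one
containing the all-ones vector the root. Choose a member $\vg_v$ of each vertex $v$.
\item List. List all pairs $(B,w)$, where $B$ is a set of between $2$ and $\Delta$ non-root
vertices and $w\notin B$ is a vertex, such that
\[
\Big\|\vg_w-\sum_{b\in B}\vg_b\Big\|_\infty\le(\Delta+1)\tau .
\]
\item Prune. Delete each $(B,w)$ for which Step 3 listed some $(B',w')$ with $B'\subsetneq B$.
\item Peel. While some vertex lies in $B$ for exactly one remaining pair $(B,w)$, make $w$ the
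parent of all members of $B$, and delete every pair $(B',w')$ with $B'\cap B\ne\emptyset$.
\item Output. If the result is not a tree on all vertices, report failure. Otherwise, for each leaf
$i$, output the frequencies $\vg_i$ and the sequence obtained from $S_0$ by inserting the variants
on the path from the root to $i$.
\end{enumerate}
\end{framed}

There are at most $3n+2$ components, so the running time is polynomial for fixed $\Delta$.

\subsection{Three Lemmas}

Let $f_t(p,a)$ be the total frequency, in sample $t$, of the strains with letter $a$ at site $p$.
We may assume $\tau\le1$, since otherwise \eqref{eq:upper} exceeds $1$ for a suitable $c$. Every
strain has a private letter at some site, so $k\le4n$.

\begin{lemma}\label{lem:acc}
With probability at least $1-(T+1)/k$, we have $|\hat f_t(p,a)-f_t(p,a)|\le\tau$ for all $t,p,a$,
and $\Sigma_t\le2k$ for all $t$.
\end{lemma}

\begin{proof}
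Given the weights, $N_t(p,a)$ is binomial with mean $C(\eps/3+(1-4\eps/3)f_t(p,a))\le C$. By
Bernstein's inequality, it differs from its mean by more than $C\tau/3$ with probability at most
$2e^{-C\tau^2/27}=2(8nT)^{-2}$. Since $1-4\eps/3\ge1/3$, a union bound over the $4nT$ counts gives
the first claim with failure probability at most $1/(8nT)\le1/k$. By Chebyshev's inequality,
$\Pr(\Sigma_t>2k)\le1/k$. \qed
\end{proof}

Call $\vz\in\mathbb{Z}^k$ \emph{tight} if $|\vz\cdot\vx_t|\le2(\Delta+1)\tau$ for all $t$. Put
\[
q=\big(8(\Delta+1)\beta k\tau\big)^T .
\]

\begin{lemma}\label{lem:anti}
Let $\vz_1,\dots,\vz_\ell\in\mathbb{Z}^k$ be linearly independent, and let $h>0$. Then
\[
\Pr\Big(\big|\textstyle\sum_i z_{ji}W_{it}\big|\le h\ \text{ for all } j,t\Big)
\le(2\beta h)^{T\ell}.
\]
In particular, the probability that all the $\vz_j$ are tight and all $\Sigma_t\le2k$ is at most
$q^\ell$.
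\end{lemma}

\begin{proof}
Choose $\ell$ coordinates on which the vectors have a non-zero minor. This minor is an integer, so
its absolute value is at least $1$. Fix $t$ and condition on the weights in the other coordinates.
The $\ell$ linear forms then have a joint density bounded by $\beta^\ell$, and the required box has
volume $(2h)^\ell$. Multiply over the independent samples. For the last claim take
$h=4(\Delta+1)k\tau$. \qed
\end{proof}

The next lemma says that dependence between clades has a local witness.

\begin{lemma}\label{lem:local}
\textup{(a)} Suppose $B\subseteq V\setminus\{w\}$ and $\sum_{b\in B}\one_b=\one_w$. Then either $B$
is the set of children of $w$, or a proper subset of $B$ is the set of children of some vertex.

\noindent\textup{(b)} If $Q\subseteq V$ contains no three vertices at pairwise distance at most
$4$, then the vectors $\one_v$, $v\in Q$, are linearly independent.
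\end{lemma}

\begin{proof}
(a) The members of $B$ are proper descendants of $w$ whose clades partition the clade of $w$. Let
$b$ be a deepest member, and let $w'$ be its parent. No member of $B$ is $w'$ or an ancestor of
$w'$, and none is deeper than $b$. Hence all children of $w'$ lie in $B$. If $w'=w$, they form all
of $B$. Otherwise take a sibling $w''$ of $w'$. For the same reasons, $B$ also contains $w''$ or a
child of $w''$.

This proves (a). It also shows that $B\cup\{w\}$ contains three vertices at pairwise distance at
most $4$: two children of $w'$, together with $w$ in the first case and the additional member in
the second.

(b) Given a non-trivial dependence, let $w$ be a vertex of least depth with a non-zero coefficient.
Each leaf in the clade of $w$ must lie in the clade of another vertex with a non-zero coefficient.
That vertex is a proper descendant of $w$. The maximal such descendants form a set $B\subseteq Q$
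as in (a), so $Q$ contains three vertices at pairwise distance at most $4$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

A \emph{relation} is a pair $H=(B,w)$ of the form allowed in Step 3, on the true vertex set $V$.
Its \emph{vertices} are $B\cup\{w\}$, and its \emph{summands} are the members of $B$. Put
\[
\vz_H=\one_w-\sum_{b\in B}\one_b .
\]
The relation is \emph{exact} if $\vz_H=0$, and \emph{spurious} if $\vz_H$ is non-zero and tight. It
is a \emph{family} if $B$ is the set of children of $w$.

A sequence of relations $H_1,\dots,H_\ell$ with $\ell\ge2$ is a \emph{loop} if:
\begin{enumerate}
\item[(L1)] the vectors $\vz_{H_1},\dots,\vz_{H_\ell}$ are linearly independent;
\item[(L2)] each $H_i$ with $i\ge2$ has a vertex $a_i$ at distance $2$ from a vertex of $H_{i-1}$;
\item[(L3)] for some $i\in\{\ell-1,\ell\}$ with $i\ge2$, the relation $H_i$ has a vertex other than
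$a_i$ within distance $6$ of a vertex of $H_1$.
\end{enumerate}

\paragraph{The good event.}
We require the conclusions of Lemma \ref{lem:acc}, and the following:
\begin{enumerate}
\item[(G1)] none of the vectors $\one_v$, or $\one_u-\one_v$ with $u\ne v$, is tight;
\item[(G2)] no spurious relation has two distinct vertices within distance $6$;
\item[(G3)] no loop consists of spurious relations.
\end{enumerate}
We have $|V|<2k$, and at most $c$ vertices lie within distance $6$ of any given vertex. So (G1) and
(G2) concern at most $ck^\Delta$ non-zero vectors.

To count loops, choose the relations in order. There are at most $ck^{\Delta+1}$ choices for $H_1$.
By (L2) there are at most $ck^{\Delta}$ choices for each later relation. For the relation named in
(L3) there are at most $ck^{\Delta-1}$. Hence there are at most $2(ck^\Delta)^\ell$ loops of length
$\ell$.

By Lemmas \ref{lem:acc} and \ref{lem:anti}, the good event fails with probability at most
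\[
\frac{T+1}{k}+ck^\Delta q+2\sum_{\ell\ge2}(ck^\Delta q)^\ell .
\]
If $ck^\Delta q\le1/2$, this is at most $(T+1)/k+3ck^\Delta q$. Otherwise the latter quantity
exceeds $1$. In either case we obtain \eqref{eq:upper}. It remains to show that the algorithm is
correct on the good event.

\paragraph{Steps 1--4.}
Each vector clustered in Step 2 is within $\tau$ of zero or of the frequency vector of a clade. By
(G1), these targets are more than $4\tau$ apart. So Step 2 finds exactly the vertices of $V$, each
with its own variants, and $\vg_v$ is within $\tau$ of the frequency vector of the clade of $v$.
It follows that Step 3 lists every exact relation, and that every listed relation is exact or
spurious.

By Lemma \ref{lem:local}(a), Step 4 deletes every exact relation that is not a family. It deletes
no family $(B,w)$. Indeed, a listed $(B',w')$ with $B'\subsetneq B$ has two siblings among its
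summands, so it is exact by (G2). Then $w'$ is a common ancestor of two children of $w$, and its
clade contains that of $w$. This contradicts $B'\ne B$. Thus Step 5 starts with all the families
and some spurious relations.

\paragraph{Peeling makes no error.}
Call a non-root vertex \emph{open} if it has not yet been given a parent. By induction, the family
in which an open vertex is a summand remains on the list, and only families are accepted.
Consequently, all siblings of an open vertex are open. Also, all summands of a remaining relation
are open.

\paragraph{A stuck run gives a walk.}
Suppose that Step 5 stops with an open vertex. Every open vertex is then a summand in at least two
remaining relations, and hence in a spurious one.

Start from an open vertex $a_1$. Given $a_i$, choose a remaining spurious relation $H_i$ with
summand $a_i$. Choose another summand $b_i\ne a_i$ of $H_i$, and let $a_{i+1}$ be a sibling of
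$b_i$. This vertex is open, so the walk continues forever. We call $(b_i,a_{i+1})$ a \emph{link}.
Its two vertices are at distance $2$, so $H_{i+1}\ne H_i$ by (G2).

For $i<j$, a \emph{contact} between positions $i$ and $j$ is a pair $(u,v)$ at distance at most
$4$, with $u$ a vertex of $H_i$ and $v$ a vertex of $H_j$. We allow $u=v$, and we exclude the link
when $j=i+1$. Some relation must repeat, so contacts exist. Choose one with $j-i$ minimal, and
renumber the segment from $i$ to $j$ as $H_1,\dots,H_\ell$. Within this segment, only positions $1$
and $\ell$ have a contact. We show that the segment is a loop, contradicting (G3).

\paragraph{The segment satisfies (L2) and (L3).}
The links give (L2). Let $(u,v)$ be the chosen contact. If $v\ne a_\ell$, then (L3) holds with
$i=\ell$. If $v=a_\ell$, then $b_{\ell-1}$ is within distance $6$ of $u$. In this case $\ell=2$ is
impossible: we would have $u\ne b_1$, because the contact is not the link, and $H_1$ would violate
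(G2). So $\ell\ge3$, and (L3) holds with $i=\ell-1$ and the vertex $b_{\ell-1}$.

\paragraph{The segment satisfies (L1).}
Let $Q$ be the set of all vertices of $H_1,\dots,H_\ell$. Suppose that three of them are at
pairwise distance at most $4$. By (G2) they come from three different positions, one of which is a
position $i$ with $1<i<\ell$. Position $i$ has no contacts, so its vertex is joined by links to
both of the others. That vertex then equals both $a_i$ and $b_i$, which is impossible. By
Lemma \ref{lem:local}(b), the vectors $\one_v$, $v\in Q$, are linearly independent.

Now suppose $\sum_i\alpha_i\vz_{H_i}=0$. The total coefficient of each $\one_v$ must vanish. For
$1<i<\ell$, no vertex of $H_i$ occurs at another position, since this would be a contact. Hence
$\alpha_i=0$ for these $i$. A relation has one coefficient $+1$ and at least two coefficients $-1$,
so distinct relations have non-proportional coefficient vectors. It is therefore enough to show
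that $H_1\ne H_\ell$.

We have already seen this for $\ell=2$. If $\ell\ge3$ and $H_1=H_\ell$, then $a_\ell$ is a vertex
of $H_1$ at distance $2$ from $b_{\ell-1}$. This pair is not a link from position $1$ to position
$\ell-1$, because $b_{\ell-1}\ne a_{\ell-1}$. So it is a contact between these positions,
contradicting minimality.

Thus Step 5 gives every non-root vertex its true parent, and the output of Step 6 is correct. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We begin with two facts used in both lower bounds.

First, each weight exceeds $1/(2\beta)$ with probability at least $1/2$. By Hoeffding's inequality,
\begin{equation}\label{eq:sigma}
\Pr\big(\Sigma_t\ge k/(8\beta)\ \text{ for all } t\big)\ge1-Te^{-k/8}.
\end{equation}

Second, in the unlinked model the law of the reads depends only on the variant frequencies
$f_{pt}=f_t(p,a_p)$. This law $\mathcal{Q}_f$ makes sense for any array $f$ with entries in
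$[0,1]$: before errors, a read of sample $t$ covering $p$ shows $a_p$ with probability $f_{pt}$. We
claim that
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathcal{Q}_f\,\|\,\mathcal{Q}_{f'})\le\frac{6C}{\eps}\sum_{p,t}(f_{pt}-f'_{pt})^2 .
\end{equation}
Indeed, a read covers $p$ with probability $L/n$, and then covers no other variant site. At $p$,
every letter has probability at least $\eps/3$. Only two of these probabilities depend on $f$, and
each changes by at most $|f_{pt}-f'_{pt}|$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence and
summing over the reads gives \eqref{eq:kl}.

We also use two standard inequalities \cite{ct}. The mutual information between a parameter and the
data is at most the average divergence of the data law from any fixed law. Fano's inequality says
that a parameter uniform on $M$ values is identified with probability at most $(I+\log2)/\log M$,
where $I$ is this mutual information.

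\paragraph{Close pairs.}
Put
\[
\lambda=\big(k^{2+4/T}\log(1+m)/C\big)^{1/4}\to\infty,\qquad \eta=\lambda k^{-2/T}.
\]
Fix an integer $g$. There are at least $k/\Delta$ leaves with pairwise different parents. Divide
them into $g$ groups of nearly equal size. By Markov's inequality, the weight vector of a leaf lies
in $[0,2]^T$ with probability at least $2^{-T}$. So with probability $1-o(1)$, each group has
$\Omega(k)$ such vectors.

The cube can be cut into $\lceil2/\eta\rceil^T=o(k^2)$ cells of side at most $\eta$. By the
birthday bound, for which the uniform distribution is the worst case, with probability $1-o(1)$
every group contains two leaves $u,v$ with $|W_{ut}-W_{vt}|\le\eta$ for all $t$. Condition on
weights for which this and the event in \eqref{eq:sigma} hold. Choose one such pair in each group,
and reveal the weights to the estimator.

\paragraph{Exchanging mutations.}
For each chosen pair independently, apply one of $m^2+1$ operations uniformly at random: do
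nothing, or exchange one site of $P_u$ with one site of $P_v$. Reveal the resulting partition of
$P$. This random move is symmetric. Given the revealed partition, the true one is therefore uniform
on $(m^2+1)^g\ge(1+m)^g$ possibilities.

These possibilities give different sets of sequences. To see this, take a site $p\in P_u\cup P_v$.
Exactly one sequence carries $a_p$. The variants of internal vertices in that sequence determine
the parent of its leaf, and $u$ and $v$ have different parents.

Each possibility differs from the revealed partition at no more than $2g$ sites. At these sites the
frequencies differ by at most $8\beta\eta/k$. By \eqref{eq:kl}, the conditional mutual information
between the true partition and the reads is at most
\[
c\,g\,C\eta^2/k^2=c\,g\log(1+m)/\lambda^2 .
\]
By Fano's inequality, the probability of exact reconstruction is at most $c/\lambda^2+1/g+o(1)$.
Let $k\to\infty$, and then $g\to\infty$. \qed

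\subsection{Proof of Theorem \ref{thm:nothing} and Corollary \ref{cor}}

We may assume $k>s$. The number of rooted tree shapes with at most $s$ leaves is a constant. Fix
one such shape with more than one leaf, and let $w_1,\dots,w_r$ be the vertices whose subtree has
this shape. Their clades are disjoint, and none of them is the root. Number them from left to right
in a planar drawing. It suffices to show that the expected number of listed sequences that belong
to leaf children of the $w_j$ is at most $ck/\log D$.

The plan is to compare two bounds on the posterior entropy of the way subtrees are attached to the
$w_j$. Put $\eta=(D/k^\Delta)^{1/T}$, so that
\begin{equation}\label{eq:eta}
\eta\le1,\qquad k^\Delta\eta^T=D\le k,\qquad mC\eta^2\le k^2 .
\end{equation}

\paragraph{Side information.}
Identify the subtree of each $w_j$ with the fixed shape. This gives the children of $w_j$ the
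\emph{types} $1,\dots,\Delta$. A \emph{branch} is the subtree at one of these children, together
with the site sets of its vertices and the weights of its leaves.

Let $\mathcal{G}$ consist of all site sets and weights outside the branches and, for each type, the
unordered collection of the $r$ branches of that type. Let $B_j$ be the $\Delta$-tuple of branches
attached to $w_j$, and let $\Pi=(B_1,\dots,B_r)$. Permuting branches of one type preserves the law
of the model. So given $\mathcal{G}$, the arrangement $\Pi$ is uniform on $(r!)^\Delta$ values.

Let $Z_j\in\mathbb{R}^T$ be the total weight of $B_j$. Define, coordinatewise,
\[
U_0=0,\qquad U_j=\lfloor(Z_1+\dots+Z_j)/\eta\rfloor ,
\]
and write $U=(U_1,\dots,U_r)$. Let $\mathcal{O}$ consist of $\mathcal{G}$, $U$, the reads and any
randomness used by the estimator. Below, $\mathrm{H}$ denotes entropy.

\paragraph{The entropy is large.}
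A non-negative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. Each
coordinate of $U_j-U_{j-1}$ is such a variable, with mean at most $s/\eta+1$. Hence
\[
\mathrm{H}(U)\le rT\log(1/\eta)+ck .
\]

The pair $(\mathcal{G},U)$ determines the weight of the clade of every variant to within $\eta$.
For a variant inside a branch, this weight is known exactly. Any other clade consists of leaves
outside the branches, whose weights are known, and of the clades of a consecutive run
$w_i,\dots,w_j$, possibly empty. The weight of that run is within $\eta$ of $\eta(U_j-U_{i-1})$ in
each sample.

The totals $\Sigma_t$ are also determined by $\mathcal{G}$. On the event in \eqref{eq:sigma}, we
thus obtain an array $f'$ with entries in $[0,1]$, depending only on $(\mathcal{G},U)$, such that
$|f_{pt}-f'_{pt}|\le8\beta\eta/k$. There are at most $2km$ variant sites. Off that event we bound
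the information by $\log(r!)^\Delta\le\Delta k\log k$. By \eqref{eq:kl} and \eqref{eq:eta},
\[
I(\Pi;\text{reads}\mid\mathcal{G},U)\le c\,C\,km\,\eta^2/k^2+Te^{-k/8}\Delta k\log k\le ck .
\]
Finally, $\log r!\ge r\log r-r\ge r\log k-2k$. Combining the three estimates gives
\begin{equation}\label{eq:low}
\mathrm{H}(\Pi\mid\mathcal{O})\ge\Delta r\log k-rT\log(1/\eta)-ck=r\log D-ck .
\end{equation}

\paragraph{Each recovered strain lowers the entropy.}
Let $\mathcal{K}_j$ be the set of tuples, with one branch of each type, whose total weight is
within $\eta$ of $\eta(U_j-U_{j-1})$ in every sample. This set is determined by $\mathcal{O}$ and
contains $B_j$. Let $\mathcal{K}'_j$ consist of its members that share at least one branch with
$B_j$.

Every member of $\mathcal{K}_j$ has weight within $2\eta$ of $Z_j$. Consider a tuple other than
$B_j$, specified by the true positions of its branches. Its set of leaves differs from the clade of
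$w_j$. By Lemma \ref{lem:anti}, it lies in $\mathcal{K}_j$ with probability at most
$(4\beta\eta)^T$. Using \eqref{eq:eta},
\[
\E|\mathcal{K}_j|\le1+k^\Delta(4\beta\eta)^T\le cD,\qquad
\E|\mathcal{K}'_j|\le1+\Delta k^{\Delta-1}(4\beta\eta)^T\le c .
\]

We now turn the list into guesses. Suppose that a listed sequence carries variants of exactly one
$w_j$ and of exactly one branch. Put that branch into a set $G_j$. The sets $G_j$ are determined by
$\mathcal{O}$, and $\sum_j|G_j|\le k$. Let $E_j$ be the event that $G_j$ contains a branch of
$B_j$. If the sequence of a leaf child of $w_j$ is listed, then $E_j$ holds. The expected number we
must bound is therefore at most $\Delta\sum_j\Pr(E_j)$.

On $E_j$, let $J_j$ be the branch of $B_j$ of lowest type that lies in $G_j$. Otherwise let $J_j$
be a dummy symbol. Then
\[
\mathrm{H}(J_j\mid\mathcal{O})\le\E\log(1+|G_j|)\le\E|G_j| .
\]
Given $\mathcal{O}$ and $J_j$, the tuple $B_j$ lies in a known set. Off $E_j$ this set is
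$\mathcal{K}_j$. On $E_j$ it consists of the members of $\mathcal{K}_j$ that contain $J_j$, and so
is a subset of $\mathcal{K}'_j$. Since $\log y\le\log D+y/D$ and $\log y\le y$ for $y>0$,
\[
\mathrm{H}(B_j\mid\mathcal{O})\le\E|G_j|+\big(1-\Pr(E_j)\big)\log D
+\frac{\E|\mathcal{K}_j|}{D}+\E|\mathcal{K}'_j| .
\]
Summing over $j$ gives
\begin{equation}\label{eq:up}
\mathrm{H}(\Pi\mid\mathcal{O})\le\Big(r-\sum_j\Pr(E_j)\Big)\log D+ck .
\end{equation}
By \eqref{eq:low} and \eqref{eq:up}, $\sum_j\Pr(E_j)\le ck/\log D$. This proves
Theorem \ref{thm:nothing}.

\paragraph{The corollary.}
The positive statement is Theorem \ref{thm:upper}. For the negative statement, note that
$D\to\infty$. The complete $\Delta$-ary tree has $k_\Delta=0$, so Theorem \ref{thm:nothing} applies
with $s=\Delta$.

In a Yule tree, the expected number of clades of size $j$, for $2\le j<k$, is $2k/(j(j+1))$
\cite{rosenberg}. Each vertex has at most two leaf children, so $\E k_s\le4k/(s+1)+2$. Apply
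Theorem \ref{thm:nothing} conditionally on the tree. Let $k\to\infty$, and then $s\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop}}

Write $\one_A$ for the indicator of $A\in\mathcal{A}$. Call $y\in\{0,\pm1\}^{\mathcal{A}}$
\emph{short} if it has at most $\Delta+1$ non-zero entries. There are at most $cK^{\Delta+1}$ short
vectors. By Lemmas \ref{lem:acc} and \ref{lem:anti}, except with probability
$cK^{\Delta+1}q+(T+1)/k$, all letter frequencies are estimated to within $\tau$ and no non-zero
vector $\sum_Ay_A\one_A$ with $y$ short is tight. Assume that this holds.

Run Steps 1 and 2 of Box 1, using all four letters at each site. The clusters correspond exactly to
the members of $\mathcal{A}$. List the short $y$ with
$\|\sum_Ay_A\vg_A\|_\infty\le(\Delta+1)\tau$. These are exactly the short dependencies. By
hypothesis, they span the kernel of the surjection $\mathbb{R}^{\mathcal{A}}\to\mathbb{R}^k$ that
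sends $y$ to $\sum_Ay_A\one_A$. Taking the quotient by their span therefore gives the vectors
$\one_A$ up to a common invertible linear map.

The singletons are exactly the members whose vector is not a non-negative combination of the other
vectors. They can be found by linear programming, as in separable matrix factorization
\cite{agkm}. Expanding each vector in the basis of singletons gives every carrier set, and hence
every sequence.

For the last assertion, note that every clade belongs to $\mathcal{A}$, and that each non-singleton
clade is the disjoint union of two smaller clades. Consider any other carrier set. Its indicator is
$0$ or $1$ times the all-ones vector, plus a term $\pm\one_v$ for each edge on which its letter is
gained or lost. This is a short dependency. We have now expressed each non-singleton through
earlier members of $\mathcal{A}$. The resulting $K-k$ dependencies are linearly independent, so
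they span the kernel, which has dimension $K-k$. \qed

\end{document}
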